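\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Poisson constant for the optimization error of\\mixture variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational mixture can be inaccurate because it has too few components or because they were poorly optimized. We study the second error in spike-and-slab regression. Given a global solver for a nonconvex problem in one component, $O(m^2/\epsilon)$ calls produce an $m$-component mixture whose reverse Kullback--Leibler divergence exceeds that of the best $K$-component mixture by at most $\psi(m/K)+\epsilon$. Here $\psi(\lambda)=\E\log\{(N+1)/\lambda\}$, with $N$ Poisson of mean $\lambda$. At equal sizes this constant is $\psi(1)=0.5734\ldots$, whatever the data, dimension and number of components. When components are chosen from a given finite list of Bernoulli--Gaussian products, no solver is needed and the procedure runs in randomized polynomial time. For that problem the bound is sharp: under the randomized exponential time hypothesis, no polynomial-time algorithm improves $\psi(\lambda)$ by a constant at any fixed ratio $\lambda\geq1$. Exact stagewise fitting and frozen refinement can lose more than $0.72$ on such lists. For unrestricted Bernoulli--Gaussian products and any fixed nonorthogonal design with $p$ predictors, the jointly optimal error is $O(\exp(-cK^{1/p}))$, whereas no stagewise sequence that retains its mean-field start has error $o(K^{-2})$.
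\end{abstract}

\section{Introduction}
A mixture that is large enough to describe a posterior need not be easy to find. In sparse regression with correlated predictors, the posterior may divide its mass among several explanations of the response, and mean-field inference tends to retain only one of them \citep{carbonetto2012}. A mixture can retain several, but the best choice of each component depends on all the others. When a fitted mixture remains inaccurate, one would like to know how much a better search could recover.

\citet{li2026} raise this question for mixtures of product distributions under a point-mass spike-and-slab prior. They split the reverse Kullback--Leibler (KL) divergence into approximation error and optimization error, and their statistical guarantees take bounds on the latter as hypotheses. Their experiments favor joint refinement of all components from a common start, yet favor stagewise fitting, which adds one component at a time, near collinearity. Their information bound, which goes back to \citet{jaakkola1998}, shows that the best single component is within $\log K$ of the best $K$-component mixture. This bound allows the entire benefit of mixing to be lost in optimization.

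Variational boosting supplies the closest algorithms \citep{guo2016,miller2017}. Its convergence rates compare a growing mixture with the whole convex hull of the component family, either under bounded curvature \citep{locatello2018} or in Hellinger distance \citep{campbell2019}. The constants depend on the target and the family. These results do not give a uniform comparison with the best mixture of the same size, and do not say what comparison is computationally possible.

We approach the problem as one of coverage. For unnormalized mixtures, the evidence bound is an integral of coverage probabilities plus a linear term. Drawing the components independently from a common law then makes its expectation concave in that law. This step adapts the convex rounding of \citet{dughmi2011}; averages over random finite mixtures also appear in semi-implicit inference \citep{yin2018}. Poisson constants are known to govern maximum coverage \citep{feige1998} and its concave extensions \citep{dudycz2020,barman2021}. Those results concern nondecreasing utilities of integer counts on an explicit ground set. Here the utility is not monotone, the weights are free and the state space is continuous. Their hard instances also use general sets, which product distributions do not represent, so our lower bound needs a different construction.

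Our main result identifies the optimization error attainable in polynomial time when components come from a given finite list of Bernoulli--Gaussian products. With $\lambda K$ components competing against the best $K$, for fixed $\lambda\geq1$, it is
\begin{equation}
 \psi(\lambda)=\E\left[\frac N\lambda\log\frac N\lambda\right]
 =\E\log\frac{N+1}{\lambda},\qquad N\sim\operatorname{Poisson}(\lambda).
 \label{eq:psi}
\end{equation}
A randomized algorithm attains this value up to any tolerance, and the randomized exponential time hypothesis rules out a smaller one. The upper bound also holds for the full component family, provided a sequence of single-component problems can be solved globally. We then show that stagewise and frozen fitting can miss the threshold, and that joint optimization has a much larger advantage over stagewise fitting at high accuracy.

\section{Model and mixtures}
\label{sec:model}

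\subsection{Spike-and-slab regression}
We use the model and notation of \citet{li2026}. For a fixed design $X\in\R^{n\times p}$,
\[
 y\mid\beta\sim N_n(X\beta,\sigma^2I_n),\quad
 \beta_j\mid\gamma_j\sim(1-\gamma_j)\delta_0+\gamma_jN(0,\tau^2),\quad
 \gamma_j\sim\operatorname{Bernoulli}(\omega),
\]
where $\sigma^2,\tau^2>0$, $0<\omega<1$, and the pairs $z_j=(\gamma_j,\beta_j)$ are independent under the prior $P$. Put $\ell(z)=\|y-X\beta\|^2/(2\sigma^2)$ and $\mathcal Z=\int e^{-\ell}\,\mathrm dP$. The posterior is $\Pi=\mathcal Z^{-1}e^{-\ell}P$, and a law $Q$ has objective
\[
 \cL(Q)=\E_Q\ell+\KL(Q\|P)=\KL(Q\|\Pi)-\log\mathcal Z .
\]
All results condition on $(X,y)$. Logarithms are natural, $H$ denotes Shannon entropy, and $\TV$ denotes total variation distance.

\subsection{Mixture family}
Let $\cQ_1$ be the set of Bernoulli--Gaussian products. Under such a law, coordinate $j$ is active with probability $\alpha_j\in[0,1]$ and then has coefficient $N(\mu_j,v_j)$, with $v_j>0$. A \emph{dictionary} is any nonempty $\cD\subseteq\cQ_1$. The two main examples are the full family and a finite list of candidates, such as the results of many mean-field or tilted fits. Write $\cQ_K(\cD)$ for the mixtures of at most $K$ members of $\cD$, with arbitrary weights, and set
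\[
 a_K(\cD)=\inf_{Q\in\cQ_K(\cD)}\KL(Q\|\Pi).
\]
The optimization error of $Q\in\cQ_K(\cD)$ is $\KL(Q\|\Pi)-a_K(\cD)$.

\subsection{Fitting strategies}
Ideal joint fitting approaches $a_K(\cD)$. Stagewise fitting instead builds a sequence
\begin{equation}
 Q^{(k+1)}=(1-\zeta_k)Q^{(k)}+\zeta_kG_k,\qquad G_k\in\cD,\quad 0\leq\zeta_k\leq1.
 \label{eq:stagewise}
\end{equation}
We call it \emph{exact} if $Q^{(1)}$ is the best member of $\cD$ and each pair $(\zeta_k,G_k)$ minimizes $\cL$ globally. Exact frozen refinement has the same start, and at each stage minimizes over the new component and all weights.

\section{Computation}
\label{sec:computation}
The procedure grows a pool of weighted components, one at a time, and finally selects $m$ of them. A candidate for the pool is scored against a random mixture drawn from the current pool.

\subsection{Objective evaluation}
Fix a number $L_0$ with $L_0\leq\inf_{G\in\cD}\cL(G)\leq L_0+1$. This requires one single-component fit. Identify finite measures with their densities relative to $M=e^{L_0-\ell}P$, and write $|g|$ for the total mass of $g$. For finite nonnegative combinations of dictionary members, define
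\[
 \Phi(g)=\int\phi(g)\,\mathrm dM,\qquad \phi(x)=x-x\log x,\qquad\phi(0)=0 .
\]

\begin{proposition}[Unnormalized objective]
\label{prop:objective}
For a finite mixture $Q$, put $t_Q=e^{L_0-\cL(Q)}$. Then $\Phi(tQ)=t_Q\,\phi(t/t_Q)$, so that $\max_{t\geq0}\Phi(tQ)=t_Q$. For $g=h_1+\dots+h_m\neq0$,
\begin{equation}
 \Phi(g)=\sum_{i=1}^m\Phi(h_i)-|g|\,\E_{Z\sim g/|g|}H\!\left(\frac{h_1(Z)}{g(Z)},\dots,\frac{h_m(Z)}{g(Z)}\right).
 \label{eq:overlap}
\end{equation}
\end{proposition}

Thus maximizing $\Phi$ and normalizing is equivalent to minimizing $\cL$. We use the weighted components
\[
 \cH=\{tG:\ G\in\cD,\ 0\leq t\leq t_G\}.
\]
Each $h\in\cH$ has $|h|\leq1$ and $0\leq\Phi(h)\leq1$, and $\Phi(h)$ has a closed form. For a sum of $m$ such components, one draw of $Z$ in \eqref{eq:overlap} gives an unbiased estimate of $\Phi$ in $[-m\log m,m]$. This range does not depend on $p$ or the data.

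\subsection{Concave relaxation}
A \emph{pool} is a finitely supported probability law $\nu$ on $\cH$. Fix the output size $m$, let $h_1,\dots,h_m$ be independent draws from $\nu$, and put
\[
 F(\nu)=\E\,\Phi(h_1+\dots+h_m),\qquad
 U_\nu(h)=\E\,\Phi(h+h_2+\dots+h_m),\qquad F^*=\sup_\nu F(\nu).
\]

\begin{proposition}[Concavity]
\label{prop:concavity}
The function $F$ is concave. For every pool $\nu$, $h\in\cH$ and $0\leq\eta\leq1$,
\begin{align}
 F^*&\leq F(\nu)+m\{\sup\nolimits_{\cH}U_\nu-F(\nu)\},\label{eq:gap}\\
 F\{(1-\eta)\nu+\eta\delta_h\}&\geq F(\nu)+\eta m\{U_\nu(h)-F(\nu)\}-\tfrac32m^2\eta^2.\label{eq:curvature}
\end{align}
\end{proposition}

The curvature in \eqref{eq:curvature} is bounded without truncating the components or bounding their densities.

\subsection{Pooled fitting}
Algorithm~\ref{alg:pooled} maximizes $F$ by Frank--Wolfe steps \citep{jaggi2013} and rounds the pool by conditional expectations. Line~3 is the \emph{single-component problem}. For the full family it has $3p+1$ parameters, as does a stagewise step. It is nonconvex, and at $m=1$ it is mean-field inference. For a finite dictionary it can be solved by enumeration.

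\begin{algorithm}[ht]
\caption{Pooled fitting of an $m$-component mixture}
\label{alg:pooled}
\begin{algorithmic}[1]
\REQUIRE Model inputs, dictionary $\cD$, reference value $L_0$, size $m$, tolerance $0<\epsilon\leq1$.
\ENSURE A mixture $\widehat Q\in\cQ_m(\cD)$.
\STATE $T\gets\lceil72m^2/\epsilon\rceil$; $\epsilon_0\gets\epsilon/(24m)$; $\nu\gets$ unit mass at the zero measure.
\FOR{$k=0,\dots,T-1$}
 \STATE Find $h\in\cH$ with $U_\nu(h)\geq\sup_{\cH}U_\nu-\epsilon_0$.
 \STATE $\nu\gets(1-\eta_k)\nu+\eta_k\delta_h$, where $\eta_k=2/(k+2)$.
\ENDFOR
\FOR{$i=1,\dots,m$}
 \STATE Choose $\widehat h_i$ in the support of $\nu$ to maximize, within $\epsilon_0$, the value $\E\,\Phi(\widehat h_1+\dots+\widehat h_i+h_{i+1}+\dots+h_m)$, where the $h_j$ are independent draws from $\nu$.
\ENDFOR
\RETURN $\widehat Q=\widehat g/|\widehat g|$, where $\widehat g=\widehat h_1+\dots+\widehat h_m$.
\end{algorithmic}
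\end{algorithm}

\section{Theoretical analysis}
\label{sec:theory}
We bound the error of pooled fitting, prove a matching lower bound for finite dictionaries, and compare the restricted strategies. Appendices~\ref{app:mixture} and~\ref{app:theory} contain the proofs.

\subsection{Optimization error}
Express the value of the relaxation on the KL scale as $b_m=L_0+\log\mathcal Z-\log F^*$.

\begin{theorem}[Poisson bound]
\label{thm:upper}
For every regression, every dictionary and all $m,K\geq1$,
\begin{equation}
 a_m(\cD)\leq b_m\leq a_K(\cD)+\psi(m/K).
 \label{eq:sandwich}
\end{equation}
If the maximizations in Algorithm~\ref{alg:pooled} meet their tolerance, then
\begin{equation}
 \KL(\widehat Q\|\Pi)\leq b_m+\epsilon\leq\inf_{K\geq1}\{a_K(\cD)+\psi(m/K)\}+\epsilon .
 \label{eq:main}
\end{equation}
In particular, the optimization error of $\widehat Q$ is at most $\psi(1)+\epsilon<0.574+\epsilon$.
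\end{theorem}

\begin{corollary}[Finite dictionaries]
\label{cor:finite}
For a finite dictionary and $0<\chi<1$, a Monte Carlo implementation of Algorithm~\ref{alg:pooled} satisfies \eqref{eq:main} with probability at least $1-\chi$. Its number of arithmetic operations, elementary function evaluations and scalar random draws is polynomial in $n,p,|\cD|,m,1/\epsilon$ and $\log(1/\chi)$.
\end{corollary}

Theorem~\ref{thm:upper} uses no property of the regression beyond finiteness of the component objectives, so it applies to other posteriors and component families as well. It also bounds what any further refinement can achieve. By \eqref{eq:gap} and \eqref{eq:sandwich}, every pool gives
\[
 \inf_{Q\in\cQ_K(\cD)}\cL(Q)\geq L_0-\psi(m/K)-\log\bigl[F(\nu)+m\{\sup\nolimits_{\cH}U_\nu-F(\nu)\}\bigr].
\]
This certificate needs the value of one single-component problem and does not involve $\mathcal Z$.

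Jensen's inequality gives $\psi(\lambda)\leq\log(1+1/\lambda)$. Suppose that the single-component problems are solved for the full family. Along a sequence of regressions with $a_{K_n}(\cQ_1)\to0$, taking $m_n/K_n\to\infty$ and $\epsilon_n\to0$ then gives $\KL(\widehat Q_n\|\Pi_n)\to0$. This is the variational hypothesis of the Bernstein--von Mises theorem in \citet[Theorem~3]{li2026}.

\subsection{Computational threshold}
The loss $\psi$ arises because independent draws repeat some components and omit others. One might expect a more careful selection to avoid it. The next result rules this out under a standard complexity assumption \citep{impagliazzo2001}.

\begin{assumption}[Randomized exponential time hypothesis]
\label{ass:eth}
No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$.
\end{assumption}

\begin{theorem}[Sharpness]
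\label{thm:lower}
Fix $\lambda\geq1$ and $\epsilon>0$. Under Assumption~\ref{ass:eth}, no randomized polynomial-time algorithm, given a regression, a finite dictionary $\cD\subseteq\cQ_1$ and $K$ in unary, returns with probability at least $2/3$ a mixture $Q$ of at most $\lambda K$ members of $\cD$ such that
\[
 \KL(Q\|\Pi)\leq a_K(\cD)+\psi(\lambda)-\epsilon .
\]
This remains true when $X=I_p$, $y=0$, $\sigma^2=1$, $\tau^2=3$, $\omega=2/3$, and every candidate has $\alpha_j\in\{0,1/2,1\}$, $\mu_j=0$ and $v_j=3/4$.
\end{theorem}

On these instances the Gaussian factors cancel from \eqref{eq:overlap}, so Corollary~\ref{cor:finite} holds there in ordinary bit complexity. The two bounds therefore match at every fixed $\lambda\geq1$.

The candidates in the proof condition the posterior on subcubes of the inclusion indicators. For a satisfiable formula, at most $K$ disjoint subcubes nearly fill the cube. For an unsatisfiable formula, after conditioning on suitable indicators, almost every selected subcube requires many predictors that none of its competitors excludes. The remaining events are then rare and positively correlated, and they overlap at least as much as independent Poisson placement. The difficulty lies in selecting from the prescribed list, since the posterior in this construction is itself a product. Theorem~\ref{thm:lower} does not assert that $\psi$ is optimal for the particular dictionary $\cQ_1$.

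\subsection{Restricted refinement}
For maximum coverage, the greedy algorithm attains the optimal constant. Its analogues for mixtures do not.

\begin{proposition}[Greedy loss]
\label{prop:greedy}
For every sufficiently large power of two $K$, there are a regression and a dictionary of $2K$ products with $a_K(\cD)=0$ for which exact stagewise fitting and exact frozen refinement both give $\KL(Q^{(K)}\|\Pi)>0.72$.
\end{proposition}

An additive constant says little once the attainable error is small. In that range joint optimization has an advantage for every nonorthogonal design. Put $A=\sigma^{-2}X^\top X+\tau^{-2}I_p$. Every coordinatewise mean-field optimum has $\alpha_j>0$ and $v_j=1/A_{jj}$.

\begin{theorem}[High accuracy]
\label{thm:accuracy}
Fix a regression in which $X^\top X$ is not diagonal. There are $c,C>0$, depending on the regression, such that $a_K(\cQ_1)\leq C\exp(-cK^{1/p})$ for all $K$. If $Q^{(1)}\in\cQ_1$ has $\alpha_j>0$ and $v_j=1/A_{jj}$ for all $j$, then every sequence \eqref{eq:stagewise} with $G_k\in\cQ_1$ and $\zeta_k<1$ satisfies
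\[
 \limsup_{K\to\infty}K^2\,\KL(Q^{(K)}\|\Pi)>0 .
\]
\end{theorem}

The lower bound does not depend on how the new components and weights are chosen. The mean-field start is too wide in some direction, and stagewise updates can reduce its weight only slowly once the approximation is accurate.

\section{Discussion}
\label{sec:discussion}
With a global solver for the single-component problem, coordinating any number of components costs at most $\psi(1)$, up to the chosen tolerance. A larger gap between a fitted mixture and the posterior must then come from the mixture family. For finite candidate lists the guarantee is unconditional, and under Assumption~\ref{ass:eth} neither joint refinement within the list nor any other polynomial-time search improves it in the worst case.

The two findings of \citet{li2026} are compatible with this picture. When errors are large, a good search over single components can recover all but a constant of the available gain. When errors are small, the ability to revise earlier choices matters, as Theorem~\ref{thm:accuracy} shows. We have not tested pooled fitting numerically, and its iteration count is a worst-case bound.

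We leave two questions open. The first is the best constant for the full family $\cQ_1$, where the quadratic likelihood may exclude the overlap patterns used in Theorem~\ref{thm:lower}. The second is to identify correlated designs for which the single-component problem over $\cQ_1$ can be solved in polynomial time.

\section*{AI use statement}
An AI system developed the results and wrote this manuscript.

\appendix

\section{Mixture calculations}
\label{app:mixture}

\subsection{Objective and increments}
For $G\in\cQ_1$, independence gives
\begin{equation}
 \cL(G)=\frac{\|y-X\E_G\beta\|^2+\sum_j\|X_j\|^2\operatorname{Var}_G(\beta_j)}{2\sigma^2}+\sum_j\KL(G_j\|P_j).
 \label{eq:component}
\end{equation}
Each term of the last sum is a Bernoulli divergence plus $\alpha_j$ times a Gaussian divergence. Hence $\cL(G)$ is finite and explicit.

\begin{proof}[Proof of Proposition~\ref{prop:objective}]
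The $M$-density of $tQ$ is $te^{\ell-L_0}\,\mathrm dQ/\mathrm dP$. Therefore
\[
 \Phi(tQ)=t\{1-\log t-\cL(Q)+L_0\}=t_Q\,\phi(t/t_Q).
\]
The function $\phi$ increases on $[0,1]$, decreases on $[1,\infty)$ and has $\phi(1)=1$. For \eqref{eq:overlap}, integrate the pointwise identity $\sum_i\phi(h_i)-\phi(g)=\sum_ih_i\log(g/h_i)$. Its right side lies in $[0,g\log m]$, which also shows that all integrals involved are finite.
\end{proof}

Concavity of $\phi$ gives diminishing increments: for nonnegative combinations $g,g',h$,
\begin{equation}
 \Phi(g'+g+h)-\Phi(g'+g)\leq\Phi(g+h)-\Phi(g).
 \label{eq:increments}
\end{equation}

\subsection{Laplace representation}
For $x\geq0$,
\begin{equation}
 x\log x=\int_0^\infty\frac{e^{-sx}-1+x(1-e^{-s})}{s^2}\,\mathrm ds .
 \label{eq:laplace}
\end{equation}
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. For fixed $x$ the integrand has constant sign, so its absolute integral is $|x\log x|$. Thus any $Y\geq0$ with mean one and finite variance satisfies
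\begin{equation}
 \E[Y\log Y]=\int_0^\infty\frac{\E e^{-sY}-e^{-s}}{s^2}\,\mathrm ds,\qquad
 0\leq\E e^{-sY}-e^{-s}\leq\frac{s^2}{2}\operatorname{Var}(Y).
 \label{eq:entropy}
\end{equation}
The two inequalities follow from Taylor's theorem at $Y=1$. For $Y=N/\lambda$ as in \eqref{eq:psi}, we have $\E e^{-sY}=\exp\{-\lambda(1-e^{-s/\lambda})\}$ and $\operatorname{Var}(Y)=1/\lambda$.

\subsection{Concavity and curvature}
\begin{proof}[Proof of Proposition~\ref{prop:concavity}]
Fix $z$ and write $\bar h=\int h(z)\,\nu(\mathrm dh)$. Independence and \eqref{eq:laplace} give
\[
 \E\,\phi\Bigl(\sum_ih_i(z)\Bigr)=m\bar h-\int_0^\infty\frac{\{\int e^{-sh(z)}\nu(\mathrm dh)\}^m-1+m\bar h(1-e^{-s})}{s^2}\,\mathrm ds .
\]
The $m$th power of a nonnegative linear function of $\nu$ is convex, and the other terms are affine. Integrating over $z$ proves concavity. The derivative of $F$ at $\nu$ toward another pool $\nu'$ is $m\{\int U_\nu\,\mathrm d\nu'-F(\nu)\}$, which gives \eqref{eq:gap}.

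For \eqref{eq:curvature}, the case $m=1$ is linear, so let $m\geq2$. For a nonnegative combination $g$ and $h',h''\in\cH$, put
\begin{align*}
 \Delta_g(h',h'')&=\Phi(g+h'+h'')-\Phi(g+h')-\Phi(g+h'')+\Phi(g)\\
 &=-\int\!\int_0^{h'(z)}\!\!\int_0^{h''(z)}\frac{\mathrm du\,\mathrm dv}{g(z)+u+v}\,M(\mathrm dz).
\end{align*}
Then $\Delta_0\leq\Delta_g\leq0$, and \eqref{eq:overlap} gives $\Delta_0\geq-(|h'|+|h''|)\log2\geq-2\log2$. Write $\nu_\eta=(1-\eta)\nu+\eta\delta_h$, and let $g$ be a sum of $m-2$ independent draws from $\nu_\eta$. Functions of one argument integrate to zero against $(\delta_h-\nu)^{\otimes2}$, so
\[
 \frac{\mathrm d^2}{\mathrm d\eta^2}F(\nu_\eta)=m(m-1)\,\E\int\Delta_g\,\mathrm d(\delta_h-\nu)^{\otimes2}\geq-4m^2\log2\geq-3m^2 .
\]
Here the terms $\delta_h\otimes\delta_h$ and $\nu\otimes\nu$ each contribute at least $-2\log2$, and the cross terms contribute a nonnegative amount. Taylor's theorem completes the proof.
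\end{proof}

\section{Theoretical results}
\label{app:theory}

\subsection{Proof of the Poisson bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A nonzero sum of $m$ members of $\cH$ is a multiple of some $Q\in\cQ_m(\cD)$, and its value under $\Phi$ is at most $t_Q$. Taking expectations and suprema gives $a_m(\cD)\leq b_m$.

For the other inequality, let $Q=\sum_{k=1}^Kw_kQ_k\in\cQ_K(\cD)$, allowing zero weights, and put $\lambda=m/K$. Draw $m$ independent uniform indices from $\{1,\dots,K\}$, and attach the measure $cw_kQ_k/\lambda$ to each occurrence of $k$, where $c>0$ is chosen below. Their sum is $g=c\sum_kY_kw_kQ_k$, where $\lambda Y_k$ is $\operatorname{Binomial}(m,1/K)$. Each $Y_k$ has mean one, and
\[
 \E e^{-sY_k}=\{1-(1-e^{-s/\lambda})/K\}^m\leq\exp\{-\lambda(1-e^{-s/\lambda})\}.
\]
By \eqref{eq:entropy}, $\E[Y_k\log Y_k]\leq\psi(\lambda)$.

Let $q_k$ and $q$ be the densities of $Q_k$ and $Q$. Where $q>0$, put $r_k=w_kq_k/q$ and $\overline Y=\sum_kr_kY_k$, so that $g=cq\overline Y$. Convexity of $x\log x$ gives
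\[
 \E[g\log g]=cq\log(cq)+cq\,\E[\overline Y\log\overline Y]\leq cq\log(cq)+cq\,\psi(\lambda).
\]
Hence $\E\Phi(g)\geq\Phi(cQ)-c\psi(\lambda)$. At $c=t_Qe^{-\psi(\lambda)}$ the right side equals $c$.

Some attached measures may lie outside $\cH$. If $t>t_G$, then \eqref{eq:increments} gives, for every $g'$,
\[
 \Phi(g'+tG)-\Phi(g'+t_GG)\leq\Phi(tG)-\Phi(t_GG)\leq0 .
\]
Reducing each excessive mass to $t_G$ therefore does not lower $\Phi(g)$, and it produces a pool. Thus $F^*\geq t_Qe^{-\psi(\lambda)}$. Optimizing over $Q$ proves \eqref{eq:sandwich}.

Now let $\nu_k$ be the pool after $k$ updates and set $\Gamma_k=F^*-F(\nu_k)-m\epsilon_0$. Proposition~\ref{prop:concavity} gives
\[
 \Gamma_{k+1}\leq(1-\eta_k)\Gamma_k+\tfrac32m^2\eta_k^2 .
\]
Since $\eta_0=1$ and $(k+1)/(k+2)^2\leq1/(k+3)$, induction yields $\Gamma_k\leq6m^2/(k+2)$ for $k\geq1$. At each rounding step the maximum is at least the average under $\nu_T$, so the conditional expectation falls by at most $\epsilon_0$. Consequently
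\[
 \Phi(\widehat g)\geq F^*-2m\epsilon_0-\frac{6m^2}{T+2}\geq F^*-\frac\epsilon6 .
\]
The pool concentrated at $t_GG/m$ has value $t_G$, so $F^*\geq e^{-1}$. It follows that $\Phi(\widehat g)\geq(1-\epsilon/2)F^*\geq e^{-\epsilon}F^*$. In particular $\widehat g\ne0$, and $t_{\widehat Q}\geq\Phi(\widehat g)$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Compute every $\cL(G)$ from \eqref{eq:component} and take $L_0$ to be their minimum. Choose an integer $J=O(\epsilon_0^{-2})$ with $\phi(1/J)\leq\epsilon_0/2$. Round a mass $t\in[0,t_G]$ down to a multiple $t'$ of $t_G/J$. By \eqref{eq:increments},
\[
 U_\nu(tG)-U_\nu(t'G)\leq\Phi\{(t-t')G\}\leq\phi(1/J)\leq\epsilon_0/2 .
\]
For line~3 it therefore suffices to estimate $(J+1)|\cD|$ expectations within $\epsilon_0/4$. Each rounding step needs at most $T$ such estimates. The total number is at most $B=T\{(J+1)|\cD|+m\}$.

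Each expectation has the unbiased estimator described after Proposition~\ref{prop:objective}, with range of length at most $m\log(em)$. The ratios $h_i/g$ do not depend on the dominating measure, so they are computed from Bernoulli and Gaussian densities. Use fresh draws for each estimate. Conditionally on the past, Hoeffding's inequality shows that $O\{m^2\log^2(em)\,\epsilon_0^{-2}\log(2B/\chi)\}$ draws give failure probability at most $\chi/B$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of sharpness}
In a \emph{free game}, two players receive independent uniform questions $x,x'$ and return answers $c,c'$ without communicating. They win if a given table has $V(x,x',c,c')=1$. The value of the game is their largest winning probability. We use the low-error reduction of \citet{aaronson2014}, which builds on \citet{moshkovitz2010}:
\begin{quote}
For every fixed $\delta>0$, a 3-CNF formula with $n_0$ clauses can be transformed in time $2^{n_0^{1/2+o(1)}}$ into an explicit free game. The game has value one if the formula is satisfiable, and value at most $\delta$ otherwise.
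\end{quote}
We may assume a common answer set $\Sigma$ and a common question set $\{0,1\}^l$. For the latter, take the least $l$ for which $2^l$ is at least the size of both question sets, and map $\{0,1\}^l$ onto each as evenly as possible. Each question probability at most doubles. This preserves value one and multiplies the value by at most four, which is absorbed into $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the stated regression, the posterior inclusion odds are $2\cdot(1+3)^{-1/2}=1$. Thus $\gamma$ is uniform on $\{0,1\}^p$, and active coefficients are independently $N(0,3/4)$. A subcube $B$ is obtained by fixing some indicators. The law $\Pi(\cdot\mid\gamma\in B)$ is a product of the stated form, with $\Pi$-density $\one_B/\Pi(B)$. Probabilities below refer to uniform $\gamma$.

\paragraph{Constants.}
Choose the following constants in order. They depend only on $\lambda$ and $\epsilon$.
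\begin{enumerate}
 \item Take $\eta\in(0,1)$ with $-\log(1-\eta)+\sqrt{2\eta/\lambda}\leq\epsilon/2$.
 \item Take a power of two $d\geq2$ with $2\lambda/d+1/(2^d-1)\leq\eta/2$.
 \item Take $r$ with $\Pr\{\operatorname{Binomial}(r,2^{-d})<2d\}\leq\eta$.
 \item Take $R$ large and then $\delta$ small, so that $rd^2(2^{rd}\lambda/R+R^2\delta)\leq\eta/2$.
\end{enumerate}
Apply the reduction with this $\delta$. Following the multiprover approach of \citet{feige1998}, let $d$ players play an independent copy of the game in every pair. Player $i$ has question $x_i=(x_{ij})_{j\ne i}$ and answer $c_i=(c_{ij})_{j\ne i}\in\Sigma^{d-1}$. For $i<j$, call $c_i$ and $c_j$ \emph{compatible} at $x=(x_1,\dots,x_d)$ if $V(x_{ij},x_{ji},c_{ij},c_{ji})=1$.

\paragraph{Dictionary.}
Put $\kappa=d(d-1)l+\log_2d+d$. The indicators form $r$ blocks. Each block contains the bits of a question vector $x$, the bits of a selector $b\in\{1,\dots,d\}$, and $\kappa$ padding bits. We call these \emph{public}. The block also contains an \emph{answer bit} $u_{i,c}$ for each player $i$ and each $c\in\Sigma^{d-1}$. Within a block, consider three types of subcubes.
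\begin{enumerate}
 \item[I.] Fix $b=i$ and the value of $x_i$. For one answer $c$, fix $u_{i,c}=0$.
 \item[II.] Fix $b=i$ and the value of $x$. For answers $c_1,\dots,c_d$, fix $(u_{j,c_j})_{j\leq d}$ to a pattern that is not all ones and has $u_{i,c_i}=1$.
 \item[III.] Fix the value of $x$ and leave $b$ free. For answers $c_1,\dots,c_d$ that are pairwise compatible at $x$, fix $u_{j,c_j}=1$ for all $j$.
\end{enumerate}
Each fixes at most $\kappa$ bits. Subdivide it by fixing an initial segment of the padding bits, so that exactly $\kappa$ bits are fixed. Call the resulting subcubes \emph{pieces}. A \emph{cell} is a product of $r$ pieces, one per block, of which at least $2d$ have type III. Let $\cD$ consist of the laws $\Pi(\cdot\mid\gamma\in B)$ over all cells $B$, and set $K=2^{r\kappa}$. Every cell has probability $1/K$. Since $d$ and $r$ are constants, $p$, $K$ and $|\cD|$ are polynomial in the size of the game.

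\paragraph{Satisfiable formulas.}
A perfect strategy supplies answers $c_j(x_j)$ that are pairwise compatible for every $x$. The pieces using these answers partition a block. Indeed, given a point of the block, read the pattern $(u_{j,c_j(x_j)})_{j\leq d}$. The point lies in a type I piece if entry $b$ is zero, in a type III piece if all entries are one, and in a type II piece otherwise. Type III has probability $2^{-d}$. The products of these pieces partition the cube into $K$ parts, and by the choice of $r$ those that are cells have total probability at least $1-\eta$. Their uniform mixture shows that
\begin{equation}
 a_K(\cD)\leq-\log(1-\eta).
 \label{eq:yes}
\end{equation}

\paragraph{Answer lists for unsatisfiable formulas.}
Now suppose the game has value at most $\delta$. Fix cells $B_1,\dots,B_m$, with $m\leq\lambda K$, and any mixture $Q$ of the corresponding laws. Its $\Pi$-density is $g=\sum_at_a\one_{B_a}$, where $t_a\geq0$ and $\sum_at_a=K$. Let $\xi$ collect all public bits. Call $B_a$ \emph{available} at $\xi$ if it agrees with $\xi$. A cell fixes at most $rd$ answer bits, so the expected number of available cells is at most $2^{rd}\lambda$.

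Superscripts will indicate blocks. Let $\xi^{k\to i}$ be $\xi$ with the selector $b^k$ replaced by $i$, and define
\[
 \Lambda_{k,i}(\xi)=\{c:\ \text{some $B_a$ available at $\xi^{k\to i}$ fixes $u^k_{i,c}=0$}\}.
\]
When the selector equals $i$, only a type I piece can fix an answer bit of player $i$ to zero. Such a piece ignores the other players' questions. Hence $\Lambda_{k,i}$ depends neither on $b^k$ nor on $x^k_j$ for $j\ne i$. Each cell contributes at most one element, and conditioning on $b^k=i$ raises expectations by at most a factor $d$. Thus $\E|\Lambda_{k,i}|\leq d\,2^{rd}\lambda$.

Let $W_k$ be the event that, for some $i<j$, the lists $\Lambda_{k,i}$ and $\Lambda_{k,j}$ contain answers compatible at $x^k$. It does not depend on $b^k$. Fix $k,i,j$ and all public bits except $x^k_{ij}$ and $x^k_{ji}$. Each of the two lists is then a function of its own player's question. Choosing uniformly from each list is a strategy for the original game. Therefore the probability that both lists have size at most $R$ and contain a compatible pair is at most $R^2\delta$. Markov's inequality and a union bound give, for $W=\bigcup_kW_k$,
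\begin{equation}
 \Pr(W)\leq rd^2\,2^{rd}\lambda/R+rd^2R^2\delta\leq\eta/2 .
 \label{eq:lists}
\end{equation}

\paragraph{Unopposed indicators.}
Suppose $B_a$ has type III in block $k$, with answers $c_1,\dots,c_d$. Call this block \emph{opposed} at $\xi$ if $c_{b^k}\in\Lambda_{k,b^k}(\xi)$. On $B_a\setminus W_k$, pairwise compatibility allows $c_i\in\Lambda_{k,i}$ for at most one $i$. Given $B_a$, the selector $b^k$ is uniform and independent of all other bits. Hence
\[
 \Pr(\text{block $k$ is opposed and $W_k$ fails}\mid B_a)\leq1/d .
\]
Call $B_a$ \emph{good} at $\xi$ if it is available and at least $d$ of its type III blocks are unopposed. If it is available but not good, more than half of its type III blocks are opposed. Markov's inequality gives
\[
 \Pr(\text{$B_a$ is not good and $W$ fails}\mid B_a)\leq2/d .
\]
Let $B_a'$ be the event that $\gamma\in B_a$ and $B_a$ is good, and put $g'=\sum_at_a\one_{B_a'}$. By \eqref{eq:lists} and $m/K\leq\lambda$,
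\begin{equation}
 \Pr(g\ne g')\leq\eta/2+2\lambda/d .
 \label{eq:discard}
\end{equation}

\paragraph{Poisson comparison.}
Let $\mathcal F$ be generated by $\xi$ and by those answer bits that some available $B_a$ fixes to zero. The set of these bits is determined by $\xi$, so the remaining bits are independent and uniform given $\mathcal F$. Every $B_a'$ is an increasing event in the remaining bits. A good cell fixes at least $d$ of them, so $p_a=\Pr(B_a'\mid\mathcal F)\leq2^{-d}$. Also $\E p_a\leq1/K$.

The inequality of \citet{harris1960} states that decreasing functions of independent bits are nonnegatively correlated. Apply it repeatedly to the positive decreasing functions $\exp(-st_a\one_{B_a'})$. With $\vartheta=1/(1-2^{-d})$, we have $1-x\geq e^{-\vartheta x}$ on $[0,2^{-d}]$, so for $s>0$
\[
 \E(e^{-sg'}\mid\mathcal F)\geq\prod_a\{1-p_a(1-e^{-st_a})\}\geq\exp\Bigl\{-\vartheta\sum_ap_a(1-e^{-st_a})\Bigr\}.
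\]
Concavity of $t\mapsto1-e^{-st}$ and monotonicity of $x\mapsto x(1-e^{-s/x})$ give
\[
 \frac1K\sum_a(1-e^{-st_a})\leq\frac mK(1-e^{-sK/m})\leq\lambda(1-e^{-s/\lambda}).
\]
Jensen's inequality now yields $\E e^{-sg'}\geq\exp\{-\vartheta\lambda(1-e^{-s/\lambda})\}$. For $x\geq0$ we have $e^{-\vartheta x}\geq e^{-x}-(\vartheta-1)$, and $\vartheta-1=1/(2^d-1)$. Together with \eqref{eq:discard} and the choice of $d$, this proves
\[
 \E e^{-sg}\geq\exp\{-\lambda(1-e^{-s/\lambda})\}-\eta\qquad\text{for all }s>0 .
\]
Use this bound in \eqref{eq:entropy} for $s\geq s_0=\sqrt{2\lambda\eta}$, and use nonnegativity of the integrand for $s<s_0$. The omitted part of the Poisson integral is at most $s_0/(2\lambda)$. Hence
\begin{equation}
 \KL(Q\|\Pi)=\E[g\log g]\geq\psi(\lambda)-\frac{s_0}{2\lambda}-\frac\eta{s_0}=\psi(\lambda)-\sqrt{2\eta/\lambda}.
 \label{eq:no}
\end{equation}

\paragraph{Deciding satisfiability.}
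If $\cD$ is empty, the formula is unsatisfiable. Otherwise run the supposed algorithm. For a satisfiable formula, \eqref{eq:yes} shows that with probability at least $2/3$ its output has divergence at most $\psi(\lambda)-\epsilon-\log(1-\eta)$. For an unsatisfiable formula, every admissible output obeys \eqref{eq:no}. These bounds differ by at least $\epsilon/2$. For an output with weights $w_a=t_a/K$,
\[
 \KL(Q\|\Pi)=\log K-H(w)+\E_QH\bigl(t_1\one_{B_1}/g,\dots,t_m\one_{B_m}/g\bigr).
\]
The last integrand lies in $[0,\log m]$, so polynomially many draws estimate the divergence within $\epsilon/8$ with high probability. Repeating a constant number of times decides satisfiability with bounded error in time $2^{n_0^{1/2+o(1)}}$. This contradicts Assumption~\ref{ass:eth}.
\end{proof}

\subsection{Proof of the greedy loss}
\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Put $\varrho=(1-1/K)2^{-1/(K-1)}$, $u_0=0$ and $u_{i+1}=\varrho u_i+K^{-1}+K^{-2}$. The numbers $\theta_i=2(u_i-u_{i-1})$ are positive and strictly decreasing, and
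\[
 u_K\longrightarrow\frac{1-1/(2e)}{1+\log2}=0.4819\ldots\qquad(K\to\infty).
\]
Thus $\sum_{i\leq K}\theta_i<1$ and $-\log u_K>0.72$ for large $K$.

Take $X=I_p$, $\sigma=\tau=1$ and $p=\log_2K+K+1$. The posterior is a product with active variances $1/2$ and inclusion odds $\omega(1-\omega)^{-1}2^{-1/2}e^{y_j^2/4}$. Any prescribed inclusion probabilities in $(0,1)$ are obtained by taking $\omega$ small and choosing $y$.

Give the first $\log_2K$ indicators probability $1/2$. Conditioning $\Pi$ on their values gives $K$ products, which we call columns. Their average is $\Pi$, so $a_K(\cD)=0$. Let $E_i$ be the event that the $i$th of the next $K$ indicators is the first active one among them, and choose their probabilities so that $\Pi(E_i)=\theta_i$. Give the last indicator a small probability $\eta$. Row $i$ is the product $\Pi(\cdot\mid E_i)$ with the last active mean shifted by $\sqrt{(\log2)/\eta}$. Its divergence from $\Pi$ is $\log(2/\theta_i)$. The dictionary consists of the rows and columns.

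Rows are mutually singular. The best mixture of a set of rows therefore has weights proportional to $\theta_i$, and its value of $e^{-\KL}$ is the sum of their $\theta_i/2$.

Consider instead a mixture of rows $1,\dots,i$ and one column, where $0\leq i<K$. Let $B$ be the event defining the column. The divergence of a mixture is the average component divergence minus the mutual information between the label and $z$. The mean shift adds $\log2$ to the divergence of each row. It raises the mutual information by at most $\eta\log K$, because the last coordinate is informative only when active. Optimizing the scale as in Proposition~\ref{prop:objective} therefore gives
\[
 e^{-\KL}\leq K^\eta\sup_{t,c_1,\dots,c_i\geq0}\Bigl\{\int\phi\Bigl(t\one_B+\sum_{j\leq i}c_j\one_{E_j}\Bigr)\mathrm d\Pi-\log2\sum_{j\leq i}c_j\theta_j\Bigr\}.
\]
On $B$ use $\phi\leq1$. On $E_j\setminus B$, which has probability $(1-1/K)\theta_j$, use the tangent bound $\phi(c_j)\leq v-c_j\log v$ with $v=2^{-K/(K-1)}$. The terms in $c_j$ cancel, leaving $e^{-\KL}\leq K^\eta(K^{-1}+\varrho u_i)$.

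For small $\eta$ this is below $u_{i+1}$ for every $i<K$. Adding row $i+1$ to the best mixture of rows $1,\dots,i$ attains $u_{i+1}$ without changing their relative weights, and any other row gives less. By induction, both strategies select rows $1,\dots,K$ in order and end with divergence $-\log u_K$.
\end{proof}

\subsection{Proof of the high-accuracy bounds}
\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
The upper bound uses the quadrature construction of \citet{wu2010}. Let $(x_i,w_i)_{i\leq L}$ be the Gauss--Hermite rule for $N(0,1)$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. The rule is exact through degree $2L-1$. By its error formula it does not overestimate any even moment, so $\sum_iw_ie^{x_i^2/4}\leq\sqrt2$. For $0\leq\rho<1$, Mehler's formula gives $\sum_j\rho^j\mathsf h_j(x)\mathsf h_j(\cdot)$ as the density of $N(\rho x,1-\rho^2)$ relative to $N(0,1)$. Bound KL by the chi-square divergence and use $|\mathsf h_j(x)|\leq e^{x^2/4}$ \citep{indritz1961}. Then
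\[
 \KL\Bigl\{\sum_iw_iN(\rho x_i,1-\rho^2)\,\Big\|\,N(0,1)\Bigr\}
 \leq\sum_{j\geq2L}\rho^{2j}\Bigl\{\sum_iw_i\mathsf h_j(x_i)\Bigr\}^2\leq\frac{2\rho^{4L}}{1-\rho^2}.
\]

Given a nonempty support $S$, the posterior is Gaussian with covariance $(A_{SS})^{-1}$. Let $v$ be the smallest eigenvalue of this covariance. In an eigendirection with variance $s^2$, apply the rescaled bound with $\rho^2=1-v/s^2$. The product of these approximations has $L^{|S|}$ components. All have covariance $vI_{|S|}$, so they are products in the original coordinates. Weighting each support by its posterior probability gives a mixture of $(L+1)^p$ members of $\cQ_1$ with divergence at most $C'e^{-c'L}$. Take $L=\lfloor K^{1/p}\rfloor-1$, and enlarge $C$ to cover $K<2^p$.

For the lower bound, suppose that $k^2\KL(Q^{(k)}\|\Pi)\to0$. By Pinsker's inequality, $\epsilon_k=\TV(Q^{(k)},\Pi)=o(1/k)$. The posterior is not a product, since its covariance on the full support is not diagonal. If $\TV(G,\Pi)\leq x$ for a product $G$, then $\Pi$ is within $(p+1)x$ of the product of its own marginals. Hence $d_0=\inf_{G\in\cQ_1}\TV(G,\Pi)>0$. The identity
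\[
 \zeta_k(G_k-\Pi)=(Q^{(k+1)}-\Pi)-(1-\zeta_k)(Q^{(k)}-\Pi)
\]
gives $\zeta_k\leq(\epsilon_{k+1}+\epsilon_k)/d_0=o(1/k)$. Since every $\zeta_k<1$, the weight of $Q^{(1)}$ in $Q^{(k)}$ is $\prod_{i<k}(1-\zeta_i)=k^{-o(1)}$.

Put $D=\operatorname{diag}(A)$. The matrix $D^{-1/2}AD^{-1/2}$ has trace $p$ and is not the identity, so it has a unit eigenvector $e$ with eigenvalue $\kappa>1$. On the full support, $e^\top D^{1/2}\beta$ is Gaussian with variance $1$ under $Q^{(1)}$ and variance $1/\kappa$ under $\Pi$. Both laws give that support positive probability. For
\[
 E_k=\bigl\{\gamma=\one,\ e^\top D^{1/2}\beta>\sqrt{2\kappa^{-1}\log k}\bigr\},
\]
Gaussian tail asymptotics give $\Pi(E_k)=k^{-1+o(1)}$ and $Q^{(1)}(E_k)=k^{-1/\kappa+o(1)}$. Therefore
\[
 \epsilon_k\geq k^{-o(1)}Q^{(1)}(E_k)-\Pi(E_k)=k^{-1/\kappa+o(1)},
\]
which contradicts $\epsilon_k=o(1/k)$.
\end{proof}

\end{document}
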